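# From Bandits to Constrained Reinforcement Learning: Reward-free Exploration without Covering Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained reinforcement learning (RL) can be solved by exploring once and then planning for a sequence of scalar rewards. Each reward depends on the earlier plans, so the explorer is usually required to be accurate for all rewards at once, and it pays a covering number for this. We remove that cost for every convex class of models. Our algorithm serves $N$ adaptively chosen rewards after $\tilde O(\mathfrak sH^6\log N/\epsilon^2)$ episodes. Here $\mathfrak s$ is a star number of the class, and the numbers of states and actions otherwise enter only through logarithms. The same bound holds for approachability, for convex constraints in any dimension, and for vector-valued Markov games. The star number also gives a lower bound for bandits. Hence, for every convex symmetric function class, bandits, standard RL, reward-free RL and constrained RL have the same sample complexity, up to horizon and logarithmic factors in the accuracy and in the number of samples.

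## 1 Introduction

An agent that must respect safety or budget constraints is usually trained through a sequence of unconstrained problems. A dual player proposes a trade-off between the objectives, a planner responds with a policy, and the trade-off is revised. Miryoosefi and Jin [30] showed that one run of reward-free exploration can supply all of these responses. Constrained RL therefore costs little more than reward-free RL.

This leaves open whether it costs more than ordinary RL, because reward-free RL is expensive. The dual player reacts to the data, so the reduction asks for a guarantee that is uniform over rewards. In [30], uniformity costs a factor $\min\{d,S\}$ in tabular models with $d$ objectives, and the bound for linear models is cubic in the feature dimension. With general function approximation, the known bounds multiply a measure of exploration by a log covering number. When both factors are of the order of the dimension, this squares the dimension dependence of the bandit problem.

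**Contribution.** We show that the covering number is unnecessary whenever the model class is convex. The planner we construct is reliable on the rewards that it is actually given, even when exponentially many are chosen adaptively by a user who knows the true model. The reduction of [30] needs nothing more.

- *Every convex class.* Reward-free RL for $N$ adaptive tasks, approachability and convex-constrained RL take $\tilde O(\mathfrak sH^6/\epsilon^2)$ episodes (Theorem 7 and Corollary 8). The bound has no lower-order term, no dependence on $d$, and no covering number of models, values, rewards or policies.
- *Equivalence with bandits.* Suppose Bellman backups lie in a convex symmetric class whose bandit sample complexity is $m_{\rm B}$. Then each of these tasks needs at least $m_{\rm B}(\epsilon/(H-1))$ episodes and at most $\tilde O\big(H^2m_{\rm B}(\epsilon/\tilde O(H^2))+H^6/\epsilon^2\big)$ (Theorem 10).
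- *Linear and nonparametric settings.* The bound is linear in the feature dimension for linear and linear mixture models. It has the optimal exponent of $\epsilon$ for smooth models.
- *Two-player setting.* The same exploration budget gives Blackwell approachability in vector-valued Markov games.

The result has four limits. The exponent of $H$ is not optimal. The state and action spaces are finite, and their sizes enter polylogarithmically. The stored outcomes must be hidden from the user. Finally, the algorithm enumerates states, and we make no claim of computational efficiency.

### 1.1 Related work

**Table 1.** Sample complexity of reward-free RL with adaptively chosen rewards, omitting logarithms. The earlier bounds hold uniformly over a reward class. Ours hold for $N$ arbitrary rewards, and also for approachability and constrained RL.

| Setting | Earlier work | This work |
|---|---|---|
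| Tabular | $\min\{d,S\}H^4SA/\epsilon^2$ [30]; $H^3S^2A/\epsilon^2$ [28] | $H^6SA/\epsilon^2$ |
| Linear | $d_{\rm lin}^3H^6/\epsilon^2$ [30]; $d_{\rm lin}^2H^4/\epsilon^2$ [18] | $d_{\rm lin}H^6/\epsilon^2$ |
| General | polynomial in an eluder dimension and log covering numbers [6, 23] | $\mathfrak sH^6/\epsilon^2$ for convex classes |

**Reward-free RL.** Handling all rewards requires $\Omega(S^2A/\epsilon^2)$ episodes in tabular models [19]. For a fixed list of rewards, the cost is linear in $S$ [24, 32, 38], and the optimal dependence on the length of a known list is determined in [7]. Those bounds have a better dependence on $H$ than ours, but they do not allow adaptive rewards. For linear models, the optimal bounds without restriction on $S$ and $A$ are quadratic in $d_{\rm lin}$ [18, 35]. Sharp nonparametric exponents are known for kernel models [22], and for smooth models with a simulator [27]. As in [22], we keep only one transition from each episode.

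**Approachability and constrained RL.** Blackwell's problem [2] was brought to RL in [29]. Tabular sample complexity bounds appear in [3, 30, 37], and the optimal rate for a single constraint appears in [25]. We use the dual ascent reduction of [30] without change.

**Function approximation.** Bounds based on eluder dimensions [20, 33, 36] or decision-estimation coefficients [5, 11] carry a separate factor for estimation. If the class of *trajectory laws* is convex, that factor can be replaced by the logarithm of the number of policies [12]. Convex classes of transition kernels generally lack this property, and that logarithm is $HS\log A$. Our Assumption 9 is essentially the closure assumption of [36] with convexity added. The bounds of [36] also depend on the logarithmic size of the state-action space. Our complexity measure is a weighted form of the star number of [13, 16].

**Adaptive data analysis.** Private multiplicative weights answers $k$ adaptive mean queries on $S$ points with $\tilde O(\sqrt{\log S}\log k/\epsilon^3)$ samples [1, 17]. The exponent 3 is necessary if answers must also be close to the empirical means [26]. Recently, [14] obtained $\tilde O(\sqrt k/\epsilon+1/\epsilon^2)$. We need exponent 2, logarithmic dependence on $k$, and observations that are not identically distributed. Lemma 6 provides these by arranging $p$-norm perceptrons [15] in a cascade and applying a description-length argument in the style of [10].

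## 2 Preliminaries and problem setup

A *vector-valued Markov decision process* (VMDP) has state set $\mathcal S$ of size $S$, action set $\mathcal A$ of size $A$, horizon $H$ and initial state $s_1$. Write $\mathcal X=\mathcal S\times\mathcal A$, and let $\mathcal B(r)$ be the Euclidean ball of radius $r$ in $\mathbb R^d$. The transitions $\mathbb P_h(\cdot\mid x)$ and mean returns $\mathbf r_h(x)\in\mathcal B(1)$ are unknown. We allow $d=0$. The vector value of a policy is $\mathbf V^\pi=\mathbb E_\pi\sum_h\mathbf r_h(x_h)$.

**Interaction protocol.** Playing $x=(s,a)$ at step $h$ produces a next state $s'$ and a random return $\hat{\mathbf r}\in\mathcal B(1)$. We call $\xi=(e_{s'},\hat{\mathbf r})\in\mathbb R^{\mathcal S}\times\mathbb R^d$ the *outcome*. Its mean is $M_h(x)=(\mathbb P_h(\cdot\mid x),\mathbf r_h(x))$. We use the dual pair of norms
$$\|(P,\mathbf r)\|=\max\{\|P\|_1,\|\mathbf r\|_2\},\qquad \|(V,\theta)\|_*=\|V\|_\infty+\|\theta\|_2 .$$
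Thus $\|\xi\|\le1$, and $\langle M_h(x),(V,\theta)\rangle=\mathbb P_hV(x)+\langle\theta,\mathbf r_h(x)\rangle$.

**Model class.** For each $h$, the agent knows a closed convex set $\mathcal M_h$ of maps $\mathcal X\to\Delta(\mathcal S)\times\mathcal B(1)$ that contains $M_h$.

### 2.1 Reward-free exploration (RFE) for adaptive tasks

A *task* is a pair $(\theta,R)$, where $\theta\in\mathbb R^d$, the functions $R_h:\mathcal X\to\mathbb R$ are arbitrary, and $\|\theta\|_2+\max_h\|R_h\|_\infty\le1$. Its reward at step $h$ is $\langle\theta,\mathbf r_h\rangle+R_h$.

**Exploration phase.** The agent collects episodes, including their sampled returns, without knowing any task.

**Planning phase.** A user submits tasks one at a time. The agent answers each with a policy and collects no more data. The user may know the true model, see all earlier answers and run episodes of its own. It does not see the outcomes stored by the agent.

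**Definition 1 (RFE for $N$ adaptive tasks).** An algorithm has sample complexity $m_{\rm RFE}(\epsilon,\delta,N)$ if it explores for that many episodes and, for every user, with probability at least $1-\delta$ its first $N$ answers are all $\epsilon$-optimal for their tasks.

### 2.2 Approachability and constrained MDPs (CMDPs)

Let $\mathcal C\subseteq\mathcal B(H)$ be nonempty, closed and convex. Mixtures of policies are allowed as outputs.

**Definition 2 (Approachability and CMDP).** An approachability algorithm must output $\pi$ with
$$\operatorname{dist}(\mathbf V^\pi,\mathcal C)\le\min_{\pi'}\operatorname{dist}(\mathbf V^{\pi'},\mathcal C)+\epsilon .$$
In a CMDP, the first coordinate of the return is a cost, and some policy has its value in $\mathcal C$. The output must satisfy $\operatorname{dist}(\mathbf V^\pi,\mathcal C)\le\epsilon$, and its cost may exceed that of the best feasible policy by at most $\epsilon$. We write $m_{\rm APP}(\epsilon,\delta)$ and $m_{\rm CMDP}(\epsilon,\delta)$ for the numbers of episodes needed to succeed with probability $1-\delta$.

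The reduction of [30] uses its oracle only on the tasks that it submits, which gives the following statement. Appendix A contains a proof for completeness.

**Theorem 3 (after [30]).** For some $N=O\big(H^2\epsilon^{-2}\log^2(2H/(\epsilon\delta))\big)$, both $m_{\rm APP}(\epsilon,\delta)$ and $m_{\rm CMDP}(\epsilon,\delta)$ are at most $m_{\rm RFE}(\epsilon/8,\delta/2,N)+N$.

### 2.3 The star number

Let $\mathcal D_h=\{(M-M')/2:M,M'\in\mathcal M_h\}$. This set is compact, convex and symmetric, and $\|D(x)\|\le1$ for all its members.

**Definition 4 (Star number).** A weight function $\rho:\mathcal X\to[0,\infty)$ is an *$\alpha$-star* for $\mathcal D_h$ if every $x$ in its support has a witness $D\in\mathcal D_h$ with
$$\|D(x)\|\ge\alpha,\qquad \sum_y\rho(y)\|D(y)\|^2\le\alpha^2 .$$
Write $|\rho|=\sum_y\rho(y)$. The star number $\mathfrak s(\alpha)$ is the larger of 1 and the supremum of $|\rho|$ over all $h$ and all $\alpha$-stars. For a class $\mathcal F$ of real functions, $\mathfrak s_{\mathcal F}(\alpha)$ is defined in the same way with witnesses in $\mathcal F$.

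A star is an experiment that leaves each of its own points undetermined. Its weights are at most 1, so $\mathfrak s(\alpha)\le SA$. Scaling witnesses down shows that $\mathfrak s$ is nonincreasing in $\alpha$.

## 3 Meta-algorithm for convex model classes

The algorithm has three parts. The first estimates one Bellman backup, the second reuses the data for many adaptively chosen backups, and the third decides where to collect data.

**Estimating one backup.** Fix a step $h$ and a parameter $\lambda\ge1$. For a design $Y=(y_1,\dots,y_n)\in\mathcal X^n$, define
$$\omega_h(x\mid Y)=\max\Big\{\|D(x)\|:D\in\mathcal D_h,\ \sum_i\|D(y_i)\|^2\le\lambda^2\Big\}.$$
For a tuple $g=(g(1),\dots,g(n))$ of dual vectors, write $|g|^2=\sum_i\|g(i)\|_*^2$.

**Lemma 5.**

(i) Let $\|v\|_*\le1$ and $w\ge\omega_h(x\mid Y)$. There are $c\in\mathbb R$ and $g$ with $|g|\le w/\lambda$ such that
$$\Big|c+\sum_i\langle M(y_i),g(i)\rangle-\langle M(x),v\rangle\Big|\le w\qquad\text{for all }M\in\mathcal M_h .$$

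(ii) Suppose $x$ and all entries of the designs $Y_1,\dots,Y_L$ are i.i.d., and $n\ge2L\lambda^2\mathfrak s(\alpha)/\alpha^2$. Then
$$\mathbb E\max\{\alpha,\omega_h(x\mid Y_1),\dots,\omega_h(x\mid Y_L)\}\le2\alpha .$$

Part (i) is a version of the classical fact that affine estimators of linear functionals are nearly optimal over convex sets [9, 21]. This is where convexity replaces a covering argument.

**Reusing the data.** Take $L$ independent blocks $\xi_j=(\xi_j(1),\dots,\xi_j(n))$ of outcomes, and write $\langle\xi_j,g\rangle=\sum_i\langle\xi_j(i),g(i)\rangle$. A *query with target $\vartheta$* is a list $(c_j,g_j)_{j\in[L]}$ such that
$$|g_j|\le1,\qquad |c_j+\langle\mathbb E\xi_j,g_j\rangle-\vartheta|\le\lambda\qquad\text{for all }j. \tag{1}$$

Each block gives an estimate of $\vartheta$. We train one online learner on each difference of consecutive estimates and release only the sum of their predictions. A block can then influence later queries only through the mistakes of two learners. We will show that the number of mistakes decays geometrically along the cascade, so the last block has no influence at all.

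Set $p=2\log(eS)$ and $\beta=ep$. For $F=((V_i,\theta_i))_{i\le n}$, let $\Psi(F)=\sum_i(\|V_i\|_p^2+\|\theta_i\|_2^2)$.

> **Algorithm 1: Cascade**
>
> **Initialize:** $F_j=F_j'=0$ for $j\in[L]$. These variables persist across queries.
>
> **On query** $(c_j,g_j)_{j\in[L]}$:
>
> 1. Set $Z_j=c_j+\langle\xi_j,g_j\rangle$ for $j\in[L]$. Set $Z_0=c_1$ and $g_0=0$.
> 2. Let $\hat z_j$ always denote the current value of $\frac{\lambda}{2\beta}\big(\langle\nabla\Psi(F_j),g_j\rangle+\langle\nabla\Psi(F_j'),g_{j-1}\rangle\big)$.
> 3. For each level $j$, while $|Z_j-Z_{j-1}-\hat z_j|>4\lambda$, let $\sigma$ be the sign of $Z_j-Z_{j-1}-\hat z_j$ and *update* $F_j\leftarrow F_j+\sigma g_j$, $F_j'\leftarrow F_j'+\sigma g_{j-1}$.
> 4. **Return** $c_1+\sum_j\hat z_j$.

**Lemma 6.** Let the $\xi_j(i)$ be independent with norm at most 1. Suppose $2^{L-1}>n$ and $\lambda^2=14\beta\log(12Lk/\delta')$. An analyst who has access to the blocks only through the answers submits $k$ queries satisfying (1). Then Algorithm 1 always terminates, and with probability at least $1-\delta'$ every answer is within $5L\lambda$ of its target.

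To combine the lemmas, let block $j$ be observed at design $Y_j$, and put
$$w(x)=\max\{\alpha,\max_j\omega_h(x\mid Y_j)\}.$$
Given $(x,v)$, apply Lemma 5(i) to each block with $w=w(x)$ and multiply the coefficients by $\lambda/w(x)$. The result satisfies (1). Multiplying the answer by $w(x)/\lambda$ estimates $\langle M_h(x),v\rangle$ within the *radius* $5Lw(x)$.

We build one such cascade for each step in each round of exploration. Let $b_h^t(x)$ be the smallest radius at $(h,x)$ among rounds $1,\dots,t$, capped at 1, with $b^0_h\equiv1$. Let $\mathrm{Est}_h^t(x,v)$ be the answer of a cascade attaining that radius, or 0 if $b_h^t(x)=1$.

**Collecting the data.** The star number controls the error only under the policy that collected a batch. To extend this control to all policies, we use a slowly moving soft policy. The update is related to optimistic policy optimization [4] and power-mean backups [8].

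> **Algorithm 2: Meta-algorithm for convex model classes**
>
> **Initialize:** $Q_h^0\equiv1$. Throughout, $U_h^t(s)=\big(\frac1A\sum_aQ_h^t(s,a)^q\big)^{1/q}$ and $U_{H+1}^t\equiv0$.
>
> **Exploration phase.** For $t=1,\dots,T$:
>
> 1. Set $\pi_h^t(a\mid s)\propto Q_h^{t-1}(s,a)^{q-1}$.
> 2. For each $h$, run $\pi^t$ for $Ln$ fresh episodes. Keep only the pair $x_h$ and its outcome from each, and build a cascade on these $L$ blocks.
> 3. Set $\hat V_{H+1}=0$. For $h=H,\dots,1$ and all $x$, with $b=b_h^t(x)$, set
> $$\hat Q_h(x)=\operatorname{clip}_{[0,\,Q_h^{t-1}(x)]}\big(2b+(1-b)\,\mathrm{Est}_h^t(x,(\hat V_{h+1},0))\big),$$
> $$Q_h^t=\frac{qQ_h^{t-1}+\hat Q_h}{q+1},\qquad \hat V_h=(q+1)U_h^t-qU_h^{t-1}.$$
>
> **Planning phase.** Given $(\theta,R)$, set $\tilde V_{H+1}=0$. For $h=H,\dots,1$, set
> $$\tilde Q_h(x)=\operatorname{clip}_{[-(H-h+1),\,H-h+1]}\big(R_h(x)+H\,\mathrm{Est}_h^T(x,(\tilde V_{h+1},\theta)/H)\big)$$
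> and $\tilde V_h(s)=\max_a\tilde Q_h(s,a)$. **Return** the greedy policy.

**Theorem 7.** There is an absolute constant $C_0$ for which the following holds. Let $\epsilon\in(0,H]$, $\delta\in(0,1)$, $N\ge1$ and $\iota=\log\big(eSAH\log(eN/\delta)/\min\{\epsilon,1\}\big)$. For every convex model class, Algorithm 2 with the hyperparameters of Appendix B.3 satisfies Definition 1 with
$$m_{\rm RFE}(\epsilon,\delta,N)\le C_0\,\mathfrak s\Big(\frac{\epsilon}{C_0H^2\iota}\Big)\,\frac{H^6}{\epsilon^2}\,\iota^8\log\frac{eN}{\delta}\log\frac2\delta .$$
It deploys only $O(H\iota^2\log(2/\delta))$ exploration policies.

The proof is in Appendix B. From now on, $\tilde O$ hides powers of $\iota$ and $\log(1/\delta)$, and one factor $\log(eN)$. Combining Theorems 3 and 7 gives the result for constrained RL.

**Corollary 8.** For every convex model class and every return dimension $d$, both $m_{\rm APP}$ and $m_{\rm CMDP}$ are $\tilde O(\mathfrak s(\alpha)H^6/\epsilon^2)$, where $\alpha=\Omega(\epsilon/(H^2\iota))$.

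## 4 General function approximation: equivalence with bandits

This section shows that the star number is the right quantity for every convex symmetric function class. Let $\mathcal Z$ be a finite set, and let $\mathcal F\subseteq[-1,1]^{\mathcal Z}$ be closed and convex with $\mathcal F=-\mathcal F$.

**Assumption 9 ($\mathcal F$-VMDP).** For each $h$, there are a known feature map $\phi_h:\mathcal X\to\mathcal Z$ and a known reference map $M_h^0$, possibly zero, with the following property. For every $v$ with $\|v\|_*\le1$, the function $x\mapsto\langle M_h(x)-M_h^0(x),v\rangle$ equals $f\circ\phi_h$ for some $f\in\mathcal F$.

In the *$\mathcal F$-bandit* problem, the learner is given a set of arms $Y\subseteq\mathcal Z$. Pulling $y$ yields a reward in $\{-1,1\}$ with mean $f(y)$, for an unknown $f\in\mathcal F$. With probability $3/4$, the learner must output a distribution on $Y$ whose mean reward is within $\epsilon$ of the best. Let $m_{\rm B}(\epsilon)$ be the minimax number of pulls, in the worst case over $Y$.

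**Theorem 10.** Fix $S,H\ge2$, $A\ge|\mathcal Z|$, $d\ge1$ and $\delta=1/4$. Let $m(\epsilon)$ be the minimax sample complexity over $\mathcal F$-VMDPs of any one of four problems: RL for one known task, RFE for $N$ adaptive tasks, approachability, or CMDP. For an absolute constant $C_1$,
$$m_{\rm B}\Big(\frac{\epsilon}{H-1}\Big)\ \le\ m(\epsilon)\ \le\ \tilde O\Big(H^2\,m_{\rm B}\Big(\frac{\epsilon}{C_1H^2\iota}\Big)+\frac{H^6}{\epsilon^2}\Big).$$
Moreover, $m_{\rm B}(\alpha/4)\ge3\mathfrak s_{\mathcal F}(\alpha)/(4\alpha^2)$ whenever $\mathfrak s_{\mathcal F}(\alpha)>64$.

Any upper bound on $m_{\rm B}$, however it is proved, therefore transfers to constrained RL. The next result shows that Theorem 7 fails without convexity. Both proofs are in Appendix C.

**Proposition 11.** For every prime $A\ge13$, there is a nonconvex model class with $H=2$, $S=2A^2$ and $\mathfrak s(\alpha)\le2$ for all $\alpha$, in which one known task needs more than $\lfloor A/4\rfloor$ episodes at $\epsilon=1/2$ and $\delta=1/4$.

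## 5 Linear and nonparametric VMDPs

To apply Theorem 7, it remains to bound the star number. The following bounds are proved in Appendix D.

**Theorem 12.** Under Assumption 9, the model class can be chosen so that $\mathfrak s\le\mathfrak s_{\mathcal F}$. In addition:

1. *Linear.* If $\mathcal F$ lies in a space of dimension $d_{\rm lin}\ge1$, then $\mathfrak s_{\mathcal F}\le d_{\rm lin}$. This includes the linear VMDPs of [30].
2. *Linear mixture.* If each $\mathcal M_h$ lies in an affine space of dimension $d_{\rm lin}\ge1$, then $\mathfrak s\le d_{\rm lin}$.
3. *Kernel.* Suppose $\mathcal F\subseteq\{\langle u,\varphi(\cdot)\rangle:\|u\|\le B\}$ for a map $\varphi$ into a Hilbert space. If all $\varphi(z)$ lie within $\alpha/(2B)$ of a subspace of dimension $r\ge1$, then $\mathfrak s_{\mathcal F}(\alpha)\le4r$.
4. *Smooth.* If $\mathcal Z\subset[0,1]^{d_0}$ and $\mathcal F$ is the restriction of a Hölder ball of order $\gamma$, then $\mathfrak s_{\mathcal F}(\alpha)=O(\alpha^{-d_0/\gamma})$ for $\alpha\le1$. This is tight when $\mathcal Z$ contains a sufficiently fine grid.
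5. *General.* $\mathfrak s_{\mathcal F}(\alpha)\le\max\{1,16\dim_{\rm E}(\mathcal F,\alpha/2)\}$, where $\dim_{\rm E}$ is the eluder dimension [33].

**Corollary 13.** RFE for $N$ adaptive tasks, approachability and CMDP take $\tilde O(d_{\rm lin}H^6/\epsilon^2)$ episodes in linear and linear mixture VMDPs. In smooth VMDPs with fixed $H$, $d_0$ and $\gamma$, they take $\tilde O(\epsilon^{-2-d_0/\gamma})$ episodes.

By Theorem 10, neither the linear dependence on $d_{\rm lin}$ nor the exponent $2+d_0/\gamma$ can be improved. The known part $R$ of a task need not be linear or smooth.

## 6 Vector-valued Markov games

### 6.1 Model and preliminaries

In a vector-valued Markov game (VMG), a min-player and a max-player act simultaneously, with policies $\mu$ and $\nu$. Let $\mathcal A$ be the set of joint actions, so that Section 2 applies unchanged. As in [30], exploration controls both players. Afterwards, the min-player faces an arbitrary adaptive opponent who does not see the stored outcomes.

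### 6.2 Meta-algorithm for VMGs

Keep the exploration phase of Algorithm 2. In planning, let $\tilde V_h(s)$ be the value of the matrix game $\tilde Q_h(s,\cdot)$, and return its saddle-point strategies.

**Theorem 14.** After the number of episodes in Theorem 7, with probability at least $1-\delta$, the planner returns policy pairs of duality gap at most $\epsilon$ for $N$ adaptively chosen tasks. If dual ascent chooses the tasks, then with probability at least $1-2\delta$, against any opponent,
$$\operatorname{dist}\Big(\frac1N\sum_{t=1}^N\mathbf V^{\mu^t,\nu^t},\mathcal C\Big)\le\max_\nu\min_\mu\operatorname{dist}(\mathbf V^{\mu,\nu},\mathcal C)+\epsilon+O\Big(H\sqrt{\frac{\log(2/\delta)}N}\Big).$$

The proof is in Appendix E.

## 7 Conclusion

For convex model classes, exploration, adaptive reward design and convex constraints can all be handled at a cost linear in one star number. For convex symmetric function classes, this is the cost of the bandit problem, up to horizon and logarithmic factors. The optimal horizon dependence, computational efficiency and the right complexity measure for nonconvex classes remain open.

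## A Proof for Section 2

### A.1 Dual ascent

Let $\sigma_{\mathcal C}(\theta)=\max_{z\in\mathcal C}\langle\theta,z\rangle$. Then
$$\operatorname{dist}(\mathbf v,\mathcal C)=\max_{\theta\in\mathcal B(1)}\big[\langle\theta,\mathbf v\rangle-\sigma_{\mathcal C}(\theta)\big]. \tag{2}$$
In round $t\le N_0$, a policy is chosen given $\theta^t$ and played for one episode. Let $\hat{\mathbf v}^t$ be its total return and $\mathbf v^t$ the conditional mean. Update $\theta^t\in\mathcal B(1)$ by online gradient ascent on $\theta\mapsto\langle\theta,\hat{\mathbf v}^t\rangle-\sigma_{\mathcal C}(\theta)$, which is concave and $2H$-Lipschitz.

Apply (2), the regret bound (F3), and the concentration bound (F2) to both $\sum_t(\hat{\mathbf v}^t-\mathbf v^t)$ and $\sum_t\langle\theta^t,\hat{\mathbf v}^t-\mathbf v^t\rangle$. With probability at least $1-\delta_0$,
$$\operatorname{dist}\Big(\frac1{N_0}\sum_t\mathbf v^t,\mathcal C\Big)\le\frac1{N_0}\sum_t\big[\langle\theta^t,\mathbf v^t\rangle-\sigma_{\mathcal C}(\theta^t)\big]+O\Big(H\sqrt{\frac{\log(2/\delta_0)}{N_0}}\Big). \tag{3}$$

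### A.2 Proof of Theorem 3

For approachability, play the planner's answer to the task $(-\theta^t,0)$. If the answer is $\epsilon/8$-optimal, then by (2) the bracket in (3) is at most $\min_\pi\operatorname{dist}(\mathbf V^\pi,\mathcal C)+\epsilon/8$. The uniform mixture therefore has error at most $\epsilon/4$ after $N_0=O(H^2\log(2/\delta_0)/\epsilon^2)$ rounds.

For a CMDP with optimal cost $c^\star$, let $\mathcal C_y=\{z\in\mathcal C:z_1\le y\}$. Test a level $y$ as follows. Reject it if $\mathcal C_y$ is empty. Otherwise, approach $\mathcal C_y$ with error $\epsilon/4$, and estimate the value of the resulting policy within $\epsilon/4$ from $O(N_0)$ episodes. Accept if the estimate is within $\epsilon/2$ of $\mathcal C_y$.

Every $y\ge c^\star$ is accepted, and every accepted policy has value within $3\epsilon/4$ of $\mathcal C_y$. Bisection on $[-H,H]$ thus finds an accepted $y\le c^\star+\epsilon/4$ in $J=O(\log(2H/\epsilon))$ tests. The policy from that test satisfies Definition 2. Take $\delta_0=\delta/(4J)$ and apply a union bound. ∎

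## B Proof for Section 3

### B.1 Proof of Lemma 5

(i) Write $\|D\|_Y^2=\sum_i\|D(y_i)\|^2$. If $D\in\mathcal D_h$, then $D/\max\{1,\|D\|_Y/\lambda\}$ is feasible in the definition of $\omega_h$. Hence $\langle D(x),v\rangle\le w+(w/\lambda)\|D\|_Y$. The minimax theorem for bilinear functions on compact convex sets gives
$$\min_{|g|\le w/\lambda}\ \max_{D\in\mathcal D_h}\Big[\langle D(x),v\rangle-\sum_i\langle D(y_i),g(i)\rangle\Big]=\max_{D\in\mathcal D_h}\Big[\langle D(x),v\rangle-\frac w\lambda\|D\|_Y\Big]\le w .$$
For a minimizing $g$, the values of $M\mapsto\langle M(x),v\rangle-\sum_i\langle M(y_i),g(i)\rangle$ on $\mathcal M_h$ form an interval of length at most $2w$. Let $c$ be its midpoint.

(ii) Fix $u\ge\alpha$ and points $y_0,\dots,y_n$. Let $I$ be the set of indices $i$ with $\omega_h(y_i\mid y_{-i})\ge u$. Each $i\in I$ has a witness $D$ with $\|D(y_i)\|\ge u$ and
$$\sum_{i'=0}^n\|D(y_{i'})\|^2\le\lambda^2+1\le2\lambda^2 .$$
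Placing weight $u^2/(2\lambda^2)$ on $y_i$ for each $i\in I$, with multiplicity, therefore gives a $u$-star. So $|I|\le2\lambda^2\mathfrak s(\alpha)/u^2$.

By exchangeability, $\Pr[\omega_h(x\mid Y_j)\ge u]\le2\lambda^2\mathfrak s(\alpha)/(nu^2)$. A union bound over $j$ bounds the expectation in the lemma by
$$\alpha+\int_\alpha^\infty\frac{2L\lambda^2\mathfrak s(\alpha)}{nu^2}\,du\le2\alpha .\qquad∎$$

### B.2 Proof of Lemma 6

Condition on the analyst's randomness. Put $\ell=\log(12Lk/\delta')$, $\eta=\lambda/(2\beta)$ and $\zeta_j=\xi_j-\mathbb E\xi_j$. Since $\|V\|_\infty^2\le\|V\|_p^2\le e\|V\|_\infty^2$, fact (F1) gives
$$\Psi(F)\ge\tfrac12|F|^2,\qquad \Psi(F+g)\le\Psi(F)+\langle\nabla\Psi(F),g\rangle+\beta|g|^2. \tag{4}$$
Let $m_j$ be the number of updates made so far at level $j$, with $m_{L+1}=0$.

**Step 1: a mistake bound.** For $j\ge2$, consider the potential
$$G_j=\langle\zeta_j,F_j\rangle-\langle\zeta_{j-1},F_j'\rangle-\eta\Psi(F_j)-\eta\Psi(F_j'),$$
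which starts at 0. By (1), the difference $Z_j-Z_{j-1}$ is within $2\lambda$ of $\langle\zeta_j,g_j\rangle-\langle\zeta_{j-1},g_{j-1}\rangle$. By (4), an update therefore increases $G_j$ by at least
$$\sigma(Z_j-Z_{j-1}-\hat z_j)-2\lambda-2\eta\beta>\lambda .$$
Suppose $|\langle\zeta_j,F_j\rangle|\le a|F_j|$ and $|\langle\zeta_{j-1},F_j'\rangle|\le a'|F_j'|$. Then (4) gives $G_j\le(a^2+a'^2)/(2\eta)$, so
$$m_j\le\beta(a^2+a'^2)/\lambda^2. \tag{5}$$
One can always take $a=a'=2\sqrt n$, so these loops terminate. For $j=1$, the same argument with $G_1=\langle\xi_1,F_1\rangle-\eta\Psi(F_1)$ gives $m_1\le\beta n/\lambda^2\le n$.

**Step 2: description length.** Fix $j$ and condition on every block except $\xi_j$. Only levels $j$ and $j+1$ read $\xi_j$. The *record* after query $t$ lists the updates of these two levels, each by its query number, level and sign. It has length $u=m_j+m_{j+1}$, and there are at most $(4k)^u$ records of that length.

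The pair consisting of $t$ and the record determines the whole interaction through query $t$. This follows by induction on the queries. Earlier answers determine the next query. The record determines the updates of levels $j$ and $j+1$, and the other levels read only fixed blocks. The answer is a function of the query and of the variables $F_i,F_i'$.

Each such pair therefore specifies at most three fixed vectors: $F_j$, $F_{j+1}'$, and the component $g_j$ of query $t$. For any fixed $F$, Hoeffding's inequality shows that
$$|\langle\zeta_j,F\rangle|\le|F|\sqrt{2(u+1)\ell} \tag{6}$$
fails with probability at most $2e^{-(u+1)\ell}$. Summing over $j$, $t$, the records and the three vectors gives a total failure probability of at most
$$6Lk\sum_{u\ge0}(4k)^ue^{-(u+1)\ell}\le12Lke^{-\ell}=\delta' .$$
Assume from now on that all these inequalities hold.

**Step 3: geometric decay.** After any query and for any $j\ge2$, inequality (6) allows us to use (5) with
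$$a^2=2\ell(m_j+m_{j+1}+1),\qquad a'^2=2\ell(m_{j-1}+m_j+1).$$
Since $\lambda^2=14\beta\ell$, this gives
$$5m_j\le m_{j-1}+m_{j+1}+2 .$$
In particular, $m_j\ge\max\{1,m_{j+1}\}$ implies $m_{j-1}\ge2m_j$. If $m_L\ge1$, downward induction gives $m_1\ge2^{L-1}>n$, contradicting Step 1. Hence $m_L=0$.

Now (6) with $j=L$ and $u=0$ gives $|\langle\zeta_L,g_L\rangle|\le\sqrt{2\ell}\le\lambda$, so $|Z_L-\vartheta|\le2\lambda$. By the stopping rule and telescoping, the answer is within $4L\lambda$ of $Z_L$. Since $L\ge2$, the total error is at most $5L\lambda$. ∎

### B.3 Hyperparameters and the good event

For an integer $L\ge2$, set
$$\alpha=\frac{\epsilon}{5000H^2L},\qquad q=\lceil H\log(eA)\rceil+1,\qquad T_0=\lceil(q+1)\log(1/\alpha)\rceil,\qquad T=T_0\lceil\log_2(2/\delta)\rceil,$$
$$k=SA(T+N),\qquad \delta'=\frac{\delta}{2TH},\qquad \lambda^2=14\beta\log\frac{12Lk}{\delta'},\qquad n=\Big\lceil\frac{2L\lambda^2\mathfrak s(\alpha)}{\alpha^2}\Big\rceil .$$
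Choose the least $L$ for which $2^{L-1}>n$. Since $\mathfrak s\le SA$, we have $n\le(Le^\iota)^{O(1)}$, and hence $L=O(\iota)$.

The clipping in the exploration phase ensures $\frac q{q+1}Q^{t-1}\le Q^t\le Q^{t-1}$. Consequently, on every sample path,
$$0<Q^t_h\le1,\qquad U_h^t\le U_h^{t-1},\qquad 0\le\hat V_h\le U_h^{t-1}. \tag{7}$$
All vectors passed to $\mathrm{Est}$, in both phases, thus have dual norm at most 1.

Consider the cascade built in round $t$ for step $h$. Condition on the earlier rounds and on the designs of round $t$. Its outcomes come from distinct episodes, so they are independent, with means given by $M_h$ at the design points. They are also independent of the other batches of that round, of the random seeds for later episodes, and of the user's randomness.

The rest of the system reads these outcomes only through the cascade's answers, because radii and coefficients depend on the batch only through its designs. It is therefore an analyst in the sense of Lemma 6, and it asks at most $k$ queries. A union bound over the $TH$ cascades gives an event $\mathcal E$ of probability at least $1-\delta/2$ on which every call satisfies
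$$|\mathrm{Est}_h^t(x,v)-\langle M_h(x),v\rangle|\le b_h^t(x). \tag{8}$$

### B.4 Exploration

Define $W_{H+1}=0$ and
$$W_h(s)=\max_a\big[b_h^T+(1-b_h^T)\,\mathbb P_hW_{h+1}\big](s,a).$$
This is the largest probability of being stopped when a visit to $x$ at step $h$ stops the episode with probability $b_h^T(x)$.

**Lemma 15.** Let $B_t=\mathbb E_{\pi^t}\sum_hb_h^t(x_h)$, where the expectation is over a fresh episode. On $\mathcal E$,
$$W_1(s_1)\le e\,U_1^T(s_1),\qquad U_1^t(s_1)\le\frac{q\,U_1^{t-1}(s_1)+9B_t}{q+1}\quad\text{for all }t\in[T].$$

*Proof.* **First claim.** We show by induction on $t$ that
$$Q_h^t\ge b_h^t+(1-b_h^t)\,\mathbb P_hU_{h+1}^t. \tag{9}$$
This holds at $t=0$. In round $t$, abbreviate $b=b_h^t$, $Q=Q^{t-1}$ and $U=U^{t-1}$. Since $b\le b_h^{t-1}$ and $\hat V\le U\le1$, the induction hypothesis gives
$$Q_h\ge b+(1-b)\mathbb P_hU_{h+1}\ge b+(1-b)\mathbb P_h\hat V_{h+1}. \tag{10}$$
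Together with (8) and the definition of $\hat Q_h$, this yields
$$b+(1-b)\mathbb P_h\hat V_{h+1}\le\hat Q_h\le3b+(1-b)\mathbb P_h\hat V_{h+1}. \tag{11}$$
Averaging the first inequalities of (10) and (11) with weights $q/(q+1)$ and $1/(q+1)$ proves (9).

Since $\max_aQ_h^T(s,a)\le A^{1/q}U_h^T(s)$, backward induction with (9) gives $W_h\le A^{(H-h+1)/q}U_h^T$. Finally, $A^{H/q}\le e$.

**Second claim.** For $0\le v\le u$, let
$$\Phi(u,v)=u\Big[\Big(1+\frac v{qu}\Big)^q-1\Big],\qquad\Phi(0,0)=0 .$$
This is the perspective of a convex function that vanishes at 0. So $\Phi$ is jointly convex, positively homogeneous and nonincreasing in $u$. Also $\Phi(u,v)\ge v$ and $0\le\partial_v\Phi\le e$.

At each state, the definitions of $Q^t_h$ and $\hat V_h$ give
$$(U_h+\hat V_h/q)^q=\frac1A\sum_a(Q_h+\hat Q_h/q)^q .$$
Subtracting $U_h^q=\frac1A\sum_aQ_h^q$, we obtain
$$U_h^{q-1}\,\Phi(U_h,\hat V_h)=\frac1A\sum_aQ_h^{q-1}\,\Phi(Q_h,\hat Q_h).$$
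The power-mean inequality gives $\frac1A\sum_aQ_h^{q-1}\le U_h^{q-1}$. By the choice of $\pi^t$,
$$\Phi(U_h,\hat V_h)\le\mathbb E_{a\sim\pi_h^t}\,\Phi(Q_h,\hat Q_h). \tag{12}$$

Next put $u_0=(1-b)\mathbb P_hU_{h+1}$ and $v_0=(1-b)\mathbb P_h\hat V_{h+1}$. By (10) and (11), we have $v_0\le u_0\le Q_h$ and $v_0\le\hat Q_h\le\min\{Q_h,v_0+3b\}$. The properties of $\Phi$ and Jensen's inequality give
$$\Phi(Q_h,\hat Q_h)\le\Phi(Q_h,v_0)+3eb\le\Phi(u_0,v_0)+9b\le\mathbb P_h\Phi(U_{h+1},\hat V_{h+1})+9b. \tag{13}$$
Iterating (12) and (13) over $h$ shows that $\hat V_1(s_1)\le\Phi(U_1,\hat V_1)(s_1)\le9B_t$. By the definition of $\hat V_1$, this is the second claim. ∎

**Lemma 16.** With probability at least $1-\delta$, the event $\mathcal E$ holds and $W_1(s_1)\le\epsilon/(8H)$.

*Proof.* Given the earlier rounds, the design points for step $h$ in round $t$ are i.i.d. from the law of $x_h$ under $\pi^t$. Lemma 5(ii) therefore gives $\mathbb E[B_t\mid\text{earlier rounds}]\le10HL\alpha$.

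Divide the rounds into epochs of length $T_0$. For an epoch ending at round $\tau$, let
$$X=\alpha+\frac9{q+1}\sum_{t=\tau-T_0+1}^{\tau}\Big(\frac q{q+1}\Big)^{\tau-t}B_t .$$
Given the earlier epochs, $X$ has mean at most $100HL\alpha$, so $X\le200HL\alpha$ with probability at least $1/2$. With probability at least $1-\delta/2$, this happens in some epoch.

On $\mathcal E$, Lemma 15, (7) and $(q/(q+1))^{T_0}\le\alpha$ give $U_1^T(s_1)\le U_1^\tau(s_1)\le X$ for every epoch. Hence $W_1(s_1)\le200eHL\alpha\le\epsilon/(8H)$. ∎

### B.5 Planning

Fix a submitted task, and let $V^\pi$ and $Q^\pi$ be the true scalar value functions of a Markov policy $\pi$ for that task. The next lemma allows $\tilde V_h(s)$ to be any average of $\tilde Q_h(s,\cdot)$.

**Lemma 17.** Assume $\mathcal E$. If $\tilde V_h(s)\ge\mathbb E_{a\sim\pi_h(s)}\tilde Q_h(s,a)$ for all $h$ and $s$, then $V_1^\pi\le\tilde V_1+4HW_1$. If the reverse inequalities hold, then $V_1^\pi\ge\tilde V_1-4HW_1$.

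*Proof.* We prove $V_h^\pi-\tilde V_h\le4HW_h$ by backward induction. The other statement is symmetric.

The exact backup of $\tilde V_{h+1}$ lies in the clipping interval. By (8), $\tilde Q_h$ is within $Hb$ of it, where $b=b_h^T$. Put $z=\mathbb P_hW_{h+1}\in[0,1]$. The induction hypothesis and the trivial bound $2H$ give
$$Q_h^\pi-\tilde Q_h\le2H\min\{1,b+2z\}\le4H\big(b+(1-b)z\big).$$
For the last inequality, use $b+2z\le2b+2(1-b)z$ when $z\le1/2$, and $b+(1-b)z\ge z$ otherwise. Averaging over $a\sim\pi_h(s)$ completes the induction. ∎

### B.6 Proof of Theorem 7

Work on the event of Lemma 16. For each submitted task, the first part of Lemma 17 applies to an optimal policy, and the second applies to the returned policy. The suboptimality is therefore at most $8HW_1(s_1)\le\epsilon$.

The number of episodes is $THLn$. We have
$$T=O(H\iota^2\log(2/\delta)),\qquad L=O(\iota),\qquad \lambda^2=O(\iota^2\log(eN/\delta)),\qquad \alpha^{-1}=O(H^2\iota/\epsilon).$$
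Substituting these bounds and using the monotonicity of $\mathfrak s$ proves the theorem. ∎

## C Proof for Section 4

### C.1 Proof of Theorem 10

**A lower bound for bandits.** Let $\rho$ be an $\alpha$-star for $\mathcal F$ with $|\rho|\ge64$. By symmetry, we can choose its witnesses $f_z$ so that $f_z(z)\ge\alpha$. Put $\chi(y)=\sum_z\rho(z)f_z(y)^2$. Then $\sum_y\rho(y)\chi(y)\le|\rho|\alpha^2$, so the set
$$Y=\{y:\rho(y)>0,\ \chi(y)\le2\alpha^2\}$$
has weight at least $|\rho|/2$. Draw $z\in Y$ with probability proportional to $\rho$. For every $y\in Y$,
$$\mathbb E_zf_z(y)^2\le4\alpha^2/|\rho|. \tag{14}$$

Consider a learner on the arms $Y$ that makes $m$ pulls and has accuracy $\alpha/4$. Under the mean function $f_z/2$, its output $\hat p$ satisfies $\mathbb E_{y\sim\hat p}f_z(y)\ge\alpha/2$ with probability at least $3/4$. Under the zero function, $\hat p$ is independent of $z$. By (14) and Markov's inequality, the same event then has probability at most $16/|\rho|\le1/4$, on average over $z$. So the two laws of the interaction have average total variation distance at least $1/2$.

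One pull of $y$ contributes $-\frac12\log(1-f_z(y)^2/4)\le f_z(y)^2/6$ to the relative entropy of the zero model with respect to $f_z/2$. The chain rule, (14), Pinsker's inequality and Jensen's inequality bound the average distance by $\sqrt{m\alpha^2/(3|\rho|)}$. Hence $m\ge3|\rho|/(4\alpha^2)$. This proves the last statement of the theorem, and shows that
$$\mathfrak s_{\mathcal F}(\alpha)\le64+\tfrac43\alpha^2m_{\rm B}(\alpha/4). \tag{15}$$

**The upper bound.** Let $\mathcal M_h$ consist of all models satisfying Assumption 9. This set is closed and convex. Let $\rho$ be an $\alpha$-star for $\mathcal D_h$, let $D$ be a witness for $x$, and choose a unit dual vector $v$ with $\langle D(x),v\rangle=\|D(x)\|$.

By convexity and symmetry, $\langle D(\cdot),v\rangle=f\circ\phi_h$ for some $f\in\mathcal F$. Moreover $|f(\phi_h(y))|\le\|D(y)\|$ for all $y$. The image of $\rho$ under $\phi_h$ is therefore an $\alpha$-star for $\mathcal F$ with the same total weight, so $\mathfrak s\le\mathfrak s_{\mathcal F}$. Now insert (15) into Theorem 7 and Corollary 8.

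**The lower bound.** Given arms $Y$ and $f\in\mathcal F$, use two states $\pm1$, and let $\phi_1$ map the actions onto $Y$. At step 1, an action mapped to $y$ gives zero return and leads to state $\pm1$ with probability $(1\pm f(y))/2$. At later steps, the state $s$ stays fixed and the return is $-s\,e_1$. Let $M^0$ be this model with $f=0$.

For $v=(V,\theta)$, the difference in Assumption 9 is $f\cdot(V(1)-V(-1))/2\in\mathcal F$ at step 1, and zero afterwards. One episode simulates one pull, and
$$\mathbf V^\pi=-(H-1)\,\mathbb E_\pi f(y)\,e_1 .$$
Consider the task $(-e_1,0)$, the approachability target $\{-He_1\}$, or the CMDP with $\mathcal C=\mathcal B(H)$. In each case, an $\epsilon$-accurate solution gives an $\epsilon/(H-1)$-optimal distribution on the arms. ∎

### C.2 Proof of Proposition 11

Identify the actions with the field $\mathbb F_A$. Let $\mathcal S=\mathbb F_A^2\times\{0,1\}$, $d=0$ and $r=\lfloor A/4\rfloor$. Models are indexed by polynomials $P$ of degree at most $r$, and $a_P$ denotes the coefficient of degree $r$. At step 1, action $a$ leads from any state to $(u,P(u),\mathbf 1\{a=a_P\})$, with $u$ uniform. The reward at step 2 is the last bit of the state, and the dynamics at step 2 are known.

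Distinct polynomials agree on at most $A/4$ points. Hence every nonzero $D\in\mathcal D_1$ has $\|D(x)\|\ge3/4$ for all $x$, and every star has weight at most $16/9$.

For uniform $P$, any $r$ evaluations are independent of $a_P$. A learner with $r$ episodes can thus only test $r$ actions and guess one more. Its expected value is at most $(r+1)/A\le1/3$. Success would require expected value at least $3/8$. ∎

## D Proof for Section 5

We prove Theorem 12, from which Corollary 13 follows by substitution. The inequality $\mathfrak s\le\mathfrak s_{\mathcal F}$ was proved in Appendix C.1. Below, $\rho$ is an $\alpha$-star.

**Linear.** Write the functions as $\langle u,\varphi(\cdot)\rangle$ with $\varphi(z)\in\mathbb R^{d_{\rm lin}}$, and let $\Lambda=\sum_z\rho(z)\varphi(z)\varphi(z)^\top$. For $z$ in the support of $\rho$, Cauchy–Schwarz and a trace computation give
$$f(z)^2\le\varphi(z)^\top\Lambda^+\varphi(z)\sum_y\rho(y)f(y)^2,\qquad \sum_z\rho(z)\,\varphi(z)^\top\Lambda^+\varphi(z)\le d_{\rm lin}. \tag{16}$$
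Each witness forces $\varphi(z)^\top\Lambda^+\varphi(z)\ge1$, so $|\rho|\le d_{\rm lin}$.

**Linear mixture.** For each $x$ in the support of $\rho$, choose a unit dual vector $v_x$ attaining the norm of its witness at $x$. The functions $y\mapsto\langle D(y),v_y\rangle$, for $D\in\mathcal D_h$, lie in a space of dimension at most $d_{\rm lin}$. Since $\rho$ is an $\alpha$-star for them, the linear case applies.

**Kernel.** Define $\Lambda$ as above, and let $\tau=\alpha^2/B^2$. Each witness has $u^\top(\Lambda+\tau I)u\le2\alpha^2$, so $\varphi(z)^\top(\Lambda+\tau I)^{-1}\varphi(z)\ge1/2$ on the support. The eigenvalues of $\Lambda$ after the $r$ largest sum to at most $|\rho|\tau/4$. Therefore
$$|\rho|/2\le\operatorname{tr}\big(\Lambda(\Lambda+\tau I)^{-1}\big)\le r+|\rho|/4 .$$

**Smooth.** Let $r$ be the dimension of the space of polynomials in $d_0$ variables of degree less than $\lceil\gamma\rceil$. Partition $[0,1]^{d_0}$ into $O(\alpha^{-d_0/\gamma})$ cubes such that, on each cube, every $f\in\mathcal F$ is within $\alpha/\sqrt{17r}$ of such a polynomial.

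Suppose some cube has weight at least $17r$. Restrict $\rho$ to it and scale the total weight down to $17r$. The polynomial $P$ approximating the witness for $z$ then satisfies $|P(z)|\ge\alpha/2$ and $\sum_y\rho(y)P(y)^2\le4\alpha^2$. By (16), $17r/16\le r$, a contradiction. So $|\rho|=O(\alpha^{-d_0/\gamma})$. For tightness, put unit weights at the centers of $\Omega(\alpha^{-d_0/\gamma})$ disjoint bumps of height $\alpha$.

**General.** Keep each $z$ independently with probability $\rho(z)/8$. Given that $z$ is kept, the squares of its witness on the other kept points sum to at most $\alpha^2/4$ with probability at least $1/2$. So there is a set of at least $|\rho|/16$ points, each $\alpha/2$-independent of all the others. Any ordering of this set is an eluder sequence. ∎

## E Proof for Section 6

We prove Theorem 14. Appendices B.3 and B.4 apply unchanged to joint actions. Let $(\hat\mu,\hat\nu)$ be the returned pair for a task. By the saddle-point property, the first part of Lemma 17 applies to $(\hat\mu,\nu)$ for every Markov $\nu$. The second part applies to $(\mu,\hat\nu)$ for every Markov $\mu$. Best responses to Markov policies can be taken to be Markov, so the duality gap is at most $8HW_1(s_1)\le\epsilon$.

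Now run the dual ascent of Appendix A.1. In round $t$, submit $(\theta^t,0)$, receive $(\mu^t,\hat\nu^t)$, and play $\mu^t$ against the opponent's policy $\nu^t$. The gap bound and (2) give
$$\langle\theta^t,\mathbf V^{\mu^t,\nu^t}\rangle-\sigma_{\mathcal C}(\theta^t)\le\min_\mu\langle\theta^t,\mathbf V^{\mu,\hat\nu^t}\rangle-\sigma_{\mathcal C}(\theta^t)+\epsilon\le\max_\nu\min_\mu\operatorname{dist}(\mathbf V^{\mu,\nu},\mathcal C)+\epsilon .$$
Substituting this into (3), with $N_0=N$ and $\delta_0=\delta$, completes the proof. ∎

## F Auxiliary tools

**(F1) Smoothness of $p$-norms [34].** For $p\ge2$, the function $\psi(V)=\|V\|_p^2$ satisfies
$$\psi(V+V')\le\psi(V)+\langle\nabla\psi(V),V'\rangle+(p-1)\|V'\|_p^2 .$$

**(F2) Vector martingales [31].** If $X_1,\dots,X_n$ are martingale differences in a Euclidean space with $\|X_i\|_2\le B$, then
$$\Pr\Big[\Big\|\sum_iX_i\Big\|_2\ge u\Big]\le2\exp\Big(-\frac{u^2}{2nB^2}\Big).$$

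**(F3) Online gradient ascent [39].** For concave $G$-Lipschitz utilities on $\mathcal B(1)$, projected gradient ascent with step sizes $1/(G\sqrt t)$ has regret $O(G\sqrt n)$ after $n$ rounds.
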